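\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Binary Games of Strategic Substitutes with Constraints on Sharing:\\
Large Out-Degree Guarantees a Pure Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a public goods game with sharing capacity $k$, each player either abstains or buys, and a buyer must share with $k$ out-neighbors of her choice. This choice does not affect her own payoff. We prove that, on every digraph of minimum out-degree at least $128k^3$, every such game with strategic substitutes has a pure Nash equilibrium. This covers arbitrary submodular benefits that differ from player to player, and it needs no assumption on in-degrees, cycles or the number of players. When benefits are concave in the number of units accessed, out-degree $51k$ suffices and an equilibrium can be found in polynomial time, while out-degree $\lfloor 8k/7\rfloor$ does not suffice. Without substitutes, no degree bound suffices for odd $k$. As an application, the price of stability of the best-shot game is $1+O(k(k+\log\delta)/\delta)$ on digraphs of minimum out-degree at least $\delta\ge 51k$.
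\end{abstract}

\section{Introduction}

Contributions to a local public good are typically {\em strategic substitutes}: the more a player receives from her peers, the less she wants to pay herself \citep{BK07}. Games with strategic complements always have pure Nash equilibria \citep{V90}, but games with substitutes need not. Three players on a directed cycle, each wanting to buy exactly when her predecessor does not, already have none.

Many goods can be shared with only a few people. A car has a fixed number of seats, and a subscription admits a fixed number of users. \citet{GGHN24} model this by asking each buyer to {\em nominate} $k$ neighbors, and \citet{DGJNY25} carry the model over to directed networks. The latter study {\em best-shot} payoffs, under which a single unit satisfies a player. They show that it is NP-complete to decide whether a pure equilibrium exists, and that the price of stability is at least $k$. They also point out that other payoffs are plausible. For example, a player may need several units, or she may be satisfied only by particular combinations of providers.

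In this paper we ask what happens when sharing is {\em scarce}, meaning that every player has many more out-neighbors than she can serve. Does the freedom to choose nominees then restore pure equilibria, and for which payoffs?

A natural attempt is to choose the nominations so that they form a bipartite digraph. Reversing the two actions on one side then turns substitutes into complements. However, \citet{T85} constructed digraphs of arbitrarily large minimum out-degree in which all directed cycles are odd. In such a network, any assignment of $k$ nominees to each player contains an odd cycle, and some game of substitutes has no pure equilibrium with those nominations. The nominations must therefore be adapted to the payoffs, which are arbitrary monotone conditions on arbitrarily many in-neighbors. We show that this can always be done.

\subsection{Our Contribution}

All our results concern the binary decision to buy or abstain. As in \citet{DGJNY25}, a buyer must use her whole capacity and is indifferent about whom she nominates.

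Our main result (Thm.~\ref{thm:main}) is that minimum out-degree $128k^3$ guarantees a pure Nash equilibrium in {\em every} such game of substitutes. The bound depends on $k$ alone. If the players' decisions are given by weighted thresholds, the proof is a polynomial-time algorithm (Thm.~\ref{thm:weighted}).

Next we consider threshold games, which arise when each player's benefit is her own concave function of the number of units she accesses. Here minimum out-degree $51k$ suffices, again with a polynomial-time algorithm (Thm.~\ref{thm:threshold}).

Thm.~\ref{thm:lower} shows that the hypotheses are needed. There are games without a pure equilibrium at out-degree $\lfloor 8k/7\rfloor$ for thresholds, and at out-degree $\lfloor (1+\sqrt5)k/2\rfloor$ for general substitutes. Hence threshold games require $\Theta(k)$ {\em spare} out-neighbors per player. For odd $k$, no degree bound works if benefits are merely non-decreasing.

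Finally, we turn to efficiency. Under the same degree conditions, and if players who receive nothing want to buy, every outcome that satisfies the non-buyers can be turned into an equilibrium by changing a fraction of the decisions that vanishes as the out-degree grows (Thm.~\ref{thm:close}). For the best-shot game with minimum out-degree at least $\delta\ge 51k$, the price of stability lies between $1+k(k-1)/(\delta+1)$ and $1+O(k(k+\log\delta)/\delta)$ (Cor.~\ref{cor:pos}).

\subsection{Further Related Work}

The closest work is that of \citet{DGJNY25}. Their sufficient conditions for existence concern best-shot payoffs and the cycle structure of the digraph. For $k=1$ they decide existence on strong digraphs, using the spanning galaxies of \citet{GHPT12}. On undirected graphs, the best-shot game has a pure equilibrium for all capacities \citep{GGHN24}. Without capacities, general payoffs have been studied mainly for their complexity, both on digraphs \citep{PP23} and on undirected graphs \citep{YZBV20,GN22,KS23}.

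Standard existence theorems for games of substitutes without convexity assume an aggregative structure \citep{DHZ06,J10}. For unrestricted payoffs, \citet{N26} shows that a graph admits a pure equilibrium in every binary-action game of substitutes if and only if it is bipartite. Thm.~\ref{thm:main} shows that, under sharing constraints, a degree condition can take the place of bipartiteness. Bipartitions that keep many out-neighbors across the cut do exist in special classes, such as tournaments of large minimum out-degree \citep{ABB20}.

We borrow a technique from fair division. \citet{F25} resolves overlaps between bundles by running many two-player picking games at once, passing the turn from one game to the next, and halving the overlap repeatedly. Lemmas~\ref{lem:halve} and~\ref{lem:keep} are this argument in our notation. We also apply it to the strategies of the {\em opposing} player (Lemma~\ref{lem:thin}), so that each picking game is useful whoever wins it. For threshold games we use the rounding theorem of \citet{BF81} instead.

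\section{Model and preliminaries}

Let $D=(V,A)$ be a digraph on $n$ vertices without loops or parallel arcs, and let $\delta^+(D)$ be its minimum out-degree. We fix an integer $k\ge1$ and assume throughout that $\delta^+(D)\ge k$. For a set $B$ of arcs, $B_v$ denotes the set of arcs of $B$ entering $v$, and $d_B^+(u)$ the number of arcs of $B$ leaving $u$. We write $B+e$ and $B-e$ for $B\cup\{e\}$ and $B\setminus\{e\}$.

The players are the vertices. Each player either {\em abstains}, or {\em buys} and nominates exactly $k$ out-neighbors. A pure profile determines the set $M$ of arcs from buyers to their nominees. The utility of $v$ depends only on whether $v$ buys and on $M_v$. Let $\F_v$ be the family of subsets of $A_v$ at which abstaining is at least as good for $v$ as buying. A family of subsets of a finite set is an {\em up-set} if it is closed under taking supersets.

\begin{definition}
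The game is a {\em game of substitutes} if every $\F_v$ is an up-set. It is a {\em weighted threshold game} if there are non-negative arc weights and numbers $t_v$ such that $\F_v$ consists of the sets of total weight at least $t_v$. It is a {\em threshold game} if, in addition, all weights are $1$ and the $t_v$ are non-negative integers.
\end{definition}

Suppose that $v$ pays a price $c_v$ if she buys, and has benefit $b_v(T)$, where $T\subseteq N^-(v)\cup\{v\}$ is the set of players whose purchase she accesses. Submodular benefits give a game of substitutes, and benefits that are concave functions of $|T|$ give a threshold game. The best-shot game is the case $t_v=1$ for all $v$. Conversely, every up-set $\F_v$ arises, without ties, from a non-decreasing submodular benefit. Take $c_v=1/2$ and a large multiple of $\sqrt{|T\setminus\{v\}|}$, and add $1$ when $v\in T$ and the arcs from $T\setminus\{v\}$ to $v$ do not form a member of $\F_v$.

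\begin{definition}
A pure profile is {\em stable} if each player $v$ abstains exactly when $M_v\in\F_v$.
\end{definition}

Every stable profile is a pure Nash equilibrium. The converse holds if no player is ever indifferent between buying and abstaining.

\subsection{Picking games}

For an up-set $\F$ and a set $B$, define the {\em robustness}
\[
\rho(B,\F)=\min\{|E| : E\subseteq B,\ B\setminus E\notin\F\},
\]
which is $\infty$ if $\emptyset\in\F$. It is zero exactly when $B\notin\F$. It is non-decreasing in $B$, and it drops by at most one when an element is removed from $B$.

The {\em picking game} on $B$ has two players, an adversary and a responder. Initially all elements of $B$ are free. As long as a free element remains, the adversary {\em discards} one free element, and then the responder {\em takes} at most one free element. Let $\partial\F$ be the family of sets $B$ on which the responder can ensure that the set she takes belongs to $\F$. This is again an up-set, since she can pass whenever the adversary plays outside a winning subset. We write $\partial^i$ for the $i$-fold iterate. The empty family and the family of all subsets are both fixed by $\partial$.

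The first lemma plays one picking game at every vertex simultaneously.

\begin{lemma}[after \citealp{F25}]\label{lem:halve}
Let $B\subseteq A$, and for each $v$ let $\G_v$ be an up-set with $B_v\in\partial\G_v$. For any collection of disjoint pairs of arcs of $B$, there is a set $Z\subseteq B$ that contains at most one arc of each pair and has $Z_v\in\G_v$ for all $v$.
\end{lemma}

\begin{proof}
On each $B_v$ the responder follows a winning strategy, and we act as the adversary in all the games. We start by discarding any free arc. Whenever we discard an arc of $B_v$, the responder at $v$ replies. If she takes an arc whose partner is still free, we discard that partner next. Otherwise we discard any free arc next. We stop when no arc is free.

Each $B_v$ sees a complete legal play, so the set $Z$ of taken arcs has $Z_v\in\G_v$. Once an arc is taken, its partner can never be taken afterwards.
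\end{proof}

From now on, let $m=2^j$ be the least power of two with $m\ge 2k$, so that $m\le 4k-2$. We write
\[
\F^*=\partial^j\F .
\]
In the next two lemmas, $\F_v$ is any up-set of subsets of $A_v$. The first says that members of the families $\F^*_v$ survive heavy competition for their arcs.

\begin{lemma}\label{lem:keep}
Suppose that $B_v\in\F_v^*$ for all $v$. For any collection of disjoint blocks of at most $m$ arcs of $B$, there is a set $Z\subseteq B$ that contains at most one arc of each block and has $Z_v\in\F_v$ for all $v$.
\end{lemma}

\begin{proof}
Pair up the arcs inside each block, leaving at most one unpaired, and apply Lemma~\ref{lem:halve} with $\G_v=\partial^{j-1}\F_v$. Each block retains at most $2^{j-1}$ arcs. After $j$ such rounds we obtain $Z$.
\end{proof}

The second says that sets which are not robustly in $\F_v^*$ can be thinned until they are within one arc of leaving $\F_v$. Crucially, {\em every} tail keeps its share of arcs, whatever the in-degrees are.

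\begin{lemma}\label{lem:thin}
Suppose that $\rho(B_v,\F_v^*)\le m+1$ for all $v$. Then there is a set $C\subseteq B$ such that $\rho(C_v,\F_v)\le1$ for all $v$, and $d_C^+(u)\ge\lfloor d_B^+(u)/(2m)\rfloor$ for all $u$.
\end{lemma}

\begin{proof}
We first exchange the roles in a game that the responder loses.

\step{Claim A:} {\em Let $\HH$ be an up-set and $N\notin\partial\HH$. After removing at most one element from $N$, the responder can play on the remaining set so that the elements she does not take form a set outside $\HH$.}

\step{Proof of Claim A.} If $N=\emptyset$, then $\emptyset\notin\HH$ and we are done. Otherwise the adversary has a winning strategy on $N$, since the game is finite with perfect information. Let $e$ be its first discard. On $N-e$, the responder simulates the rest of this strategy. She treats each discarded element as taken in the simulated game, and she takes the element that the strategy discards next, if one is free. The elements of $N-e$ that she does not take are exactly those taken in the simulated game, and these form a set outside $\HH$.

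\step{Claim B:} {\em Let $i\ge1$, let the $\HH_v$ be up-sets, and let $N\subseteq A$ satisfy $\rho(N_v,\partial\HH_v)\le 2^i+1$ for all $v$. Then some $N'\subseteq N$ satisfies $\rho(N'_v,\HH_v)\le2^{i-1}+1$ for all $v$ and $d_{N'}^+(u)\ge\lfloor d_N^+(u)/2\rfloor$ for all $u$.}

\step{Proof of Claim B.} By the definition of $\rho$ and Claim~A, there are a set $E(v)\subseteq N_v$ of at most $2^i+2$ arcs and a responder strategy on $N_v\setminus E(v)$ whose untaken arcs form a set outside $\HH_v$. Extend this strategy to $N_v$ by answering each discard in $E(v)$ with a free arc of $E(v)$, if there is one. At most $\lceil |E(v)|/2\rceil\le 2^{i-1}+1$ arcs of $E(v)$ remain untaken. Hence $N_v\in\partial\G_v$ for the up-set
\[
\G_v=\{T\subseteq N_v:\ \rho(N_v\setminus T,\HH_v)\le 2^{i-1}+1\}.
\]
Pair up the arcs of $N$ leaving each vertex, with at most one left over. Let $Z$ be given by Lemma~\ref{lem:halve}, and put $N'=N\setminus Z$. Every pair keeps an arc in $N'$, which proves the claim.

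\medskip
Apply Claim~B for $i=j,j-1,\dots,1$, with $\HH_v=\partial^{i-1}\F_v$, starting from $B$. We obtain a set $N$ with $\rho(N_v,\F_v)\le2$ for all $v$. Choose $E(v)\subseteq N_v$ of size at most two with $N_v\setminus E(v)\notin\F_v$. By answering inside $E(v)$ and passing otherwise, the responder leaves at most one arc of $E(v)$ untaken. One more application of Lemma~\ref{lem:halve}, as in Claim~B, gives $C$ with $\rho(C_v,\F_v)\le1$. The out-degrees have been halved $j+1$ times, as required.
\end{proof}

\section{The existence of pure Nash equilibria}

Both existence proofs begin by finding players who can be satisfied with a margin to spare. These players will abstain, so anyone may nominate them at no risk. In the next lemma, the up-sets $\HH_v$ specify the margin.

\begin{lemma}\label{lem:search}
For each $v$, let $\HH_v$ be an up-set of subsets of $A_v$. There are a set $X\subseteq V$ and a set $B$ of arcs from $V\setminus X$ to $X$ with the following properties.
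\begin{description}
\item[(a)] $d_B^+(u)\le k$ for all $u$, and $B_v\in\HH_v$ for all $v\in X$.
\item[(b)] Let $U$ be the set of vertices outside $X$ with fewer than $k$ out-neighbors in $X$, and let $P$ be the set of all arcs from $U$ to $V\setminus X$. Then $\rho(P_v,\HH_v)\le k$ for all $v\notin X$.
\end{description}
They are found by a local search with at most $(k+1)n$ steps.
\end{lemma}

\begin{proof}
Start with $X=B=\emptyset$, which satisfies (a), and consider
\[
\Phi=\sum_{w\in X}\min\{\rho(B_w,\HH_w),\,k+1\}.
\]
Suppose that (b) fails at $v$. Add $v$ to $X$, delete from $B$ the arcs leaving $v$, and add $P_v$ to $B$. Each tail of an arc of $P_v$ lies in $U$, so it had at most $k-1$ arcs in $B$, and it gains only one. The new term of $\Phi$ is $k+1$. At most $k$ arcs were deleted, so the other terms lose at most $k$ in total.

Now remove from $X$ each $w$ with $B_w\notin\HH_w$, and delete $B_w$ from $B$. This restores (a) and removes only zero terms from $\Phi$. Thus each step increases $\Phi$ by at least one, and $\Phi\le(k+1)n$.
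\end{proof}

\subsection{General games of substitutes}

\begin{theorem}\label{thm:main}
If $\delta^+(D)\ge128k^3$, then every game of substitutes on $D$ with sharing capacity $k$ has a stable profile, and hence a pure Nash equilibrium.
\end{theorem}

The plan is as follows. After Lemma~\ref{lem:search}, only the players in $U$ lack safe nominees. We thin their arcs until each player outside $X$ wants to buy unless she is nominated along one special arc, her {\em key}. Some players may have no choice but to use keys. A second round of thinning makes the effect of a key independent of all other uncertain nominations. Finally, we choose keys that create no cycle and do not affect any buyer on whom others rely.

\begin{proof}
Apply Lemma~\ref{lem:search} with $\HH_v=\F_v^*$ to obtain $X,B,U$ and $P$. Every $u\in U$ has $d_P^+(u)\ge\delta^+(D)-k+1$.

\step{Step 1: keys.} Apply Lemma~\ref{lem:thin} to $P$, using $\F_v$ for $v\notin X$ and the empty family for $v\in X$. We obtain $C\subseteq P$ with $\rho(C_v,\F_v)\le1$ for all $v\notin X$. Since $2m\le 8k-4$, we have
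\[
2m\bigl(2m(2k+1)+k-1\bigr)+k-1\le 128k^3-56k^2-43k+19\le\delta^+(D),
\]
and therefore
\begin{equation}\label{eq:deg}
d_C^+(u)\ge 2m(2k+1)+k-1\qquad\text{for all }u\in U.
\end{equation}
Let $W=\{v\notin X: C_v\in\F_v\}$. For each $v\in W$, fix an arc $e_v\in C_v$, called the {\em key} of $v$, such that
\begin{equation}\label{eq:key}
C_v-e_v\notin\F_v .
\end{equation}
For $v\in W$, define the up-set
\[
\G_v=\{T\subseteq A_v:\ e_v\in T\ \text{ or }\ T+e_v\in\F_v\}.
\]

\step{Step 2: players controlled by their keys.} We build $X'\subseteq W$ and $B'\subseteq C$ greedily, starting from empty sets. At any moment, let $U'$ be the set of $u\in U$ with $d^+_{B\cup B'}(u)<k$. Suppose that, for some $v\in W\setminus X'$, the arcs of $C_v-e_v$ with tails in $U'$ form a member of $\G_v^*$. Then add $v$ to $X'$ and add these arcs to $B'$. Repeat while possible.

From now on $X',B',U'$ denote the final sets. Each step gives a tail at most one new arc, so $d^+_{B\cup B'}(u)\le k$ for all $u$, with equality on $U\setminus U'$. Also, $B'$ contains no key, and $B'_v\in\G_v^*$ for all $v\in X'$.

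\step{Claim 1:} {\em There is a set $C'\subseteq C\setminus B'$ such that
\begin{description}
\item[(i)] $d_{C'}^+(u)\ge2k$ for all $u\in U'$;
\item[(ii)] $C'_v\notin\F_v$ for all $v\notin X\cup X'$;
\item[(iii)] $C'_v\subseteq\{e_v\}$ for all $v\in X'$, and the arcs of $C'$ entering $X'$ contain no directed cycle.
\end{description}}

\noindent{\bf Proof of Claim 1.} Let $P'$ consist of the arcs of $C\setminus B'$ with tails in $U'$. The set $U'$ only shrank during Step~2, so $P'_v\subseteq\{e_v\}$ for $v\in X'$. For $v\in W\setminus X'$, the stopping rule gives $P'_v-e_v\notin\G_v^*$, so $\rho(P'_v,\G_v^*)\le1$.

Apply Lemma~\ref{lem:thin} to $P'$, using $\G_v$ for $v\in W\setminus X'$ and the empty family elsewhere, and call the result $C'$. By \eqref{eq:deg}, every $u\in U'$ has $d_{P'}^+(u)\ge2m(2k+1)$, and so $d_{C'}^+(u)\ge2k+1$.

Let $v\notin X\cup X'$. If $v\notin W$, then (ii) holds because $C_v\notin\F_v$. If $v\in W$ and $e_v\notin C'$, it holds by \eqref{eq:key}. Otherwise $e_v\in C'_v$. Since $\rho(C'_v,\G_v)\le1$ and every set containing $e_v$ belongs to $\G_v$, we must have $C'_v-e_v\notin\G_v$. By the definition of $\G_v$, this gives $C'_v\notin\F_v$.

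The arcs of $C'$ entering $X'$ form a digraph with in-degrees at most one, so its directed cycles are vertex-disjoint. Delete one arc of each such cycle from $C'$. Every vertex loses at most one out-arc, and the claim follows.

\step{Step 3: nominations.} For each $u\in U'$, form $k$ disjoint couples of arcs of $C'$ leaving $u$. Call a couple {\em critical} if both its heads lie in $X'$. By (iii), no two critical couples share a head. For each critical couple, form a block from the arcs of $B\cup B'$ that leave its two heads. These blocks are disjoint and have at most $2k\le m$ arcs each.

Apply Lemma~\ref{lem:keep} to $B\cup B'$, using $\F_v$ on $X$, $\G_v$ on $X'$, and the family of all subsets elsewhere. We obtain $Z\subseteq B\cup B'$ with at most one arc in each block. As $Z$ contains no key,
\begin{equation}\label{eq:Z}
Z_v\in\F_v\ \text{ for } v\in X,\qquad Z_v+e_v\in\F_v\ \text{ for } v\in X'.
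\end{equation}
Now {\em select} one arc from each couple. From a non-critical couple, select an arc whose head is outside $X'$. From a critical couple, select an arc whose head is the tail of no arc of $Z$. This is possible because the block contains at most one arc of $Z$.

We extend $B\cup B'$ to a set $L$ with exactly $k$ arcs leaving each vertex outside $X$. A vertex outside $X\cup U$ has at least $k$ out-neighbors in $X$, and receives further arcs into $X$. A vertex of $U\setminus U'$ already has $k$ arcs. A vertex of $U'$ receives as many of its $k$ selected arcs as it needs. Every buyer will nominate along her arcs in $L$.

\step{Step 4: actions.} Let $Y=\{v\in X': e_v\in L\}$. For $v\in Y$, the arc $e_v$ was selected from a critical couple, so no arc of $Z$ leaves $v$.

The players in $X$ abstain, and those outside $X\cup Y$ buy. A player $v\in Y$ abstains if and only if the tail of $e_v$ buys. By (iii) these dependencies have no cycle, so they determine a profile. Let $M\subseteq L$ be the set of arcs from its buyers to their nominees.

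\step{Claim 2:} {\em This profile is stable.}

\step{Proof of Claim 2.} All tails of arcs of $Z$ lie outside $X\cup Y$, so $Z\subseteq M$. Also, a player $v\in X'$ abstains if and only if $e_v\in M$. There are four cases.
\begin{itemize}
\item If $v\in X$, then $v$ abstains, and $M_v\supseteq Z_v$ belongs to $\F_v$ by \eqref{eq:Z}.
\item If $v\notin X\cup X'$, then $v$ buys, and $M_v\subseteq C'_v$ is outside $\F_v$ by (ii).
\item If $v\in X'$ and $e_v\notin M$, then $v$ buys, and $M_v\subseteq C_v-e_v$ is outside $\F_v$ by \eqref{eq:key}.
\item If $v\in X'$ and $e_v\in M$, then $v$ abstains, and $M_v\supseteq Z_v+e_v$ belongs to $\F_v$ by \eqref{eq:Z}.
\end{itemize}
This proves the claim and the theorem.
\end{proof}

For arbitrary up-sets we do not know how to solve the picking games efficiently. For weighted thresholds, greedy play is optimal.

\begin{theorem}\label{thm:weighted}
If $\delta^+(D)\ge128k^3$, then a pure Nash equilibrium of a weighted threshold game, given by rational weights and thresholds, can be found in polynomial time.
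\end{theorem}

\begin{proof}
Rank the elements of a set $N$ by decreasing weight, breaking ties in a fixed way. Let $w_q(N)$ be the total weight of the elements of ranks $q,2q,3q,\dots$, and let $\F(q,t)=\{N: w_q(N)\ge t\}$.

If the responder always takes the heaviest free element, then her $i$-th element has rank at most $2i$, for all $i\le|N|/2$. If the adversary always discards the heaviest free element, then the responder gets at most half of every initial segment of the ranking, so her $i$-th heaviest element has rank at least $2i$. Hence $\partial\F(q,t)=\F(2q,t)$, and the winner can win greedily. Moreover, $\rho(N,\F(q,t))$ is attained by removing the heaviest elements.

The family $\G_v$ in Step~1 is also a weighted threshold family. Its threshold is $t'_v=\max\{0,t_v-w(e_v)\}$, where $w(e_v)$ is the weight of the key, and the key is given the new weight $t'_v$. Thus all membership tests, robustness values and strategies in the proof of Theorem~\ref{thm:main} are computable in polynomial time. That proof uses at most $(k+1)n$ local search steps, at most $n$ greedy steps, and $O(\log (2k))$ applications of Lemma~\ref{lem:halve}.
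\end{proof}

\subsection{Threshold games}

When only the number of nominations matters, flows and linear rounding can replace the picking games. We use the following result.

\begin{theorem}[\citealp{BF81}]\label{thm:BF}
Let $Q$ be a non-negative rational matrix whose column sums are at most $\Delta$. One can find in polynomial time a $0/1$ vector $z$ such that every entry of $Q(z-\frac12\mathbf{1})$ has absolute value at most $\Delta$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
If $\delta^+(D)\ge51k$, then every threshold game on $D$ with sharing capacity $k$ has a stable profile, and one can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $\HH_v$ consist of the sets of at least $2t_v+4k$ arcs if $t_v\ge1$, and of all subsets of $A_v$ if $t_v=0$. Lemma~\ref{lem:search} gives $X,B,U$ and $P$. By part (b), every $v\notin X$ has $t_v\ge1$ and
\[
|P_v|\le 2t_v+5k-1\le 2(t_v-1)+6k .
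\]
Call $v\notin X$ {\em roomy} if $|P_v|\le8(t_v-1)$, and {\em tight} otherwise. A tight vertex has $|P_v|<|P_v|/4+6k$, that is, $|P_v|<8k$.

Consequently, every non-empty set of tight vertices contains a vertex with fewer than $8k$ arcs of $P$ going into that set. By repeatedly placing such a vertex last, we order the tight vertices so that each has fewer than $8k$ arcs of $P$ to earlier ones.

Let $U_1$ be the set of vertices of $U$ with at least $8k$ roomy out-neighbors. Let each of them send $1/8$ of a unit along $8k$ such arcs. A roomy vertex $v$ receives at most $|P_v|/8\le t_v-1$ units. By the integrality of flows, we can assign $k$ distinct roomy out-neighbors to each $u\in U_1$ so that each roomy $v$ is assigned at most $t_v-1$ times.

Every $u\in U\setminus U_1$ has more than $50k$ out-neighbors outside $X$, of which more than $42k$ are tight. So we can choose a set $N_u$ of $34k$ tight out-neighbors, all of them later than $u$ if $u$ is itself tight.

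Form a matrix with one column for each tight vertex. For each $v\in X$, it has a row with entry $1/k$ at the tight tails of $B_v$. For each $u\in U\setminus U_1$, it has a row with entry $1/(8k)$ at the members of $N_u$. All other entries are zero, so the column sums are at most $2$. Theorem~\ref{thm:BF} gives a set $Y$ of tight vertices with two properties.
\begin{itemize}
\item For each $u\in U\setminus U_1$, we have $|N_u\cap Y|\ge17k-16k=k$.
\item For each $v\in X$, at least $|B_v|/2-2k$ tails of $B_v$ lie outside $Y$. If $t_v\ge1$, this number is at least $t_v$.
\end{itemize}

If a player $u\notin X$ buys, she nominates along all her arcs in $B$ and then fills her remaining capacity. She uses further out-neighbors in $X$ if $u\notin U$, her assigned roomy vertices if $u\in U_1$, and members of $N_u\cap Y$ otherwise.

Let the players in $X$ abstain and the players outside $X\cup Y$ buy. Whatever the players in $Y$ decide, each $v\in X$ receives at least $t_v$ nominations, each roomy $v$ receives at most $t_v-1$, and each tight vertex outside $Y$ receives none. Finally, a player in $Y$ can be nominated only by players outside $Y$ and by earlier players in $Y$. So we let the players $v\in Y$ decide in order, each abstaining exactly when she has at least $t_v$ nominations. The resulting profile is stable, and every step takes polynomial time.
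\end{proof}

\subsection{Games without pure equilibria}

In the examples below no player is ever indifferent between buying and abstaining, so the pure equilibria are exactly the stable profiles.

\begin{theorem}\label{thm:lower}
Let $k\ge1$.
\begin{description}
\item[(a)] Some threshold game with all out-degrees equal to $\lfloor 8k/7\rfloor$ has no pure Nash equilibrium.
\item[(b)] Some game of substitutes with all out-degrees equal to $\lfloor(1+\sqrt5)k/2\rfloor$ has no pure Nash equilibrium.
\item[(c)] If $k$ is odd, there is a non-decreasing benefit function, common to all players, for which no digraph of odd order with $\delta^+(D)\ge k$ has a pure Nash equilibrium.
\end{description}
\end{theorem}

\begin{proof}
In (a) and (b), let $d$ be the stated out-degree and let $s=d-k$. Both constructions have a set $R$ of $d$ {\em roots}. Each root $r$ has its own set $C_r$ of $d$ out-neighbors, which have threshold $1$ and no other in-neighbor. In a stable profile, exactly $s$ members of $C_r$ buy if $r$ buys, and all $d$ buy if $r$ abstains.

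(a) Here $d\ge8s$. A {\em bundle} is a set of $d$ players. Call it {\em high} if all its members buy, and {\em low} if at most $2s$ do. A {\em gate} is a bundle of players with threshold $4s+1$ that receives all possible arcs from one or two input bundles, whose members have no other out-arcs.

Consider a stable profile. If all inputs of a gate are low, then its members have at most $4s$ nominations each, so it is high. Suppose that some input is high. Each buyer in the gate is passed over by at least $d-4s\ge d/2$ members of that input, and each of the $d$ members passes over exactly $s$ players. Hence the gate has at most $2s$ buyers and is low. So a gate computes NOR.

Take a formula for the OR of $d$ variables that consists of NOR gates with one or two inputs, has at least one gate, and uses each variable once. Realize it with the bundles $C_r$ as inputs and with $R$ as the output gate. All out-degrees equal $d$. If all roots buy, then every $C_r$ is low, so $R$ is low. If some root $r$ abstains, then $C_r$ is high, so $R$ is high. Both cases are contradictory.

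(b) Here $ds<k^2$. Add a set $T$ of $d$ players, all arcs from every $C_r$ to $T$, and all arcs from $T$ to $R$. The roots have threshold $k$. A player in $T$ wants to abstain exactly when, for some $r$, more than $s$ members of $C_r$ nominate her.

If all roots buy, then all of $T$ buys. Some root then receives at least $k$ nominations, a contradiction. If a root $r$ abstains, then all of $C_r$ buys, and each buyer in $T$ is passed over by at least $d-s=k$ members of $C_r$. So $T$ has at most $ds/k<k$ buyers and $r$ wants to buy, again a contradiction.

(c) We use the alternating payoffs studied by \citet{PP23}. Let the benefit from $i$ units be $\lceil i/2\rceil$, and let the price be $1/2$. A player wants to buy exactly when she has an even number of nominations. If $S$ is the set of buyers in a stable profile, then $k|S|=\sum_v|M_v|\equiv n-|S|\pmod 2$. As $k$ is odd, $n$ must be even.
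\end{proof}

\section{The efficiency of Nash equilibria}

Call a pure profile {\em covering} if $M_v\in\F_v$ for every non-buyer $v$. In the best-shot game, the social optimum is a covering profile with the fewest buyers. We show that, when sharing is scarce, every covering profile is close to an equilibrium.

\begin{theorem}\label{thm:close}
Consider a game of substitutes with $\emptyset\notin\F_v$ for all $v$. Let $h=128k^3$, or $h=51k$ for a threshold game. Suppose that $\delta^+(D)\ge\delta\ge h$, and put $\varepsilon=(2h+25\ln\delta)/\delta$. For every covering profile with buyer set $S$, there is a pure Nash equilibrium whose buyer set $S'$ satisfies
\[
|S\setminus S'|\le\varepsilon|S|\qquad\text{and}\qquad|S'\setminus S|\le k\varepsilon|S| .
\]
\end{theorem}

\begin{proof}
Every non-buyer is nominated, so $n\le(k+1)|S|\le\delta|S|$.

We first find a set $R$ with $|R\cap S|\le\varepsilon|S|$ that contains at least $h$ out-neighbors of every vertex. Let $p=(2h+24\ln\delta)/\delta$. If $p\ge1$, take $R=V$. Otherwise sample each vertex independently with probability $p$. By the Chernoff bound, a given vertex has fewer than $h$ sampled out-neighbors with probability at most $e^{-p\delta/8}\le\delta^{-3}$. For each such vertex, add $h$ of its out-neighbors to the sample. The resulting set has
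\[
\mathbb{E}\,|R\cap S|\le p|S|+hn\delta^{-3}\le(p+1/\delta)|S|\le\varepsilon|S|,
\]
so a suitable $R$ exists.

Let $Q$ be the set of non-buyers nominated by members of $R\cap S$, and let $W=R\cup Q$. We fix the strategies outside $W$ as follows. Non-buyers still abstain. Each buyer still buys, keeps her nominees outside $S$, and replaces her other nominees by further out-neighbors in $R$. Let $M^0$ be the set of these nominations.

On $D[W]$, give each player $v$ the up-set $\{T: T\cup M^0_v\in\F_v\}$. This is a game of substitutes, and it is a threshold game if the original one is. Since $\delta^+(D[W])\ge h$, it has a stable profile by Theorem~\ref{thm:main} or Theorem~\ref{thm:threshold}. Combine this profile with the fixed strategies.

The buyers outside $W$ are the players in $S\setminus R$. Nobody nominates them, so they want to buy. Every player outside $S\cup Q$ has kept all her original nominations, so she wants to abstain, and she does. Hence the combined profile is stable. Moreover, $S\setminus S'\subseteq R\cap S$ and $S'\setminus S\subseteq Q$, where $|Q|\le k|R\cap S|$.
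\end{proof}

For the best-shot game, let $\mathrm{PoS}_{k,\delta}$ be the supremum, over digraphs with $\delta^+(D)\ge\delta$, of the least number of buyers in a pure equilibrium divided by the least number in a covering profile. By Theorem~\ref{thm:threshold}, this is well defined for $\delta\ge51k$.

\begin{corollary}\label{cor:pos}
For all integers $k\ge1$ and $\delta\ge51k$,
\[
1+\frac{k(k-1)}{\delta+1}\ \le\ \mathrm{PoS}_{k,\delta}\ \le\ 1+\frac{k(102k+25\ln\delta)}{\delta}.
\]
In particular, $\mathrm{PoS}_{k,\delta}=1+\Theta(k^2/\delta)$ when $k\ge2$ and $51k\le\delta\le e^k$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:close} applied to an optimal profile.

For the lower bound, consider a gadget with three layers of sizes $1$, $\delta$ and $k\delta$, and all arcs from each layer to the next. Take $N$ copies, and add all arcs from their last layers to one complete digraph on $\delta+1$ vertices. The first two layers of all copies, together with the complete digraph, are the buyers of a covering profile. There are $(N+1)(\delta+1)$ of them.

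In an equilibrium, the first vertex of each copy buys, so exactly $\delta-k$ players of its second layer buy. They nominate at most $k(\delta-k)$ players, so at least $k^2$ players of the last layer buy. There are thus at least $N(\delta+1+k(k-1))$ buyers. Letting $N$ grow gives the bound.
\end{proof}

\section{Discussion}

Odd cycles destroy pure equilibria in games of substitutes, and a large out-degree does not let the players avoid them. Nevertheless, when buyers choose with whom to share, a minimum out-degree that depends only on the capacity restores existence for all binary games of substitutes. For threshold games the required out-degree is $k+\Theta(k)$.

For general substitutes our bounds do not match: the required out-degree exceeds $(1+\sqrt5)k/2$ and is at most $128k^3$. Each of the two uses of Lemma~\ref{lem:thin} costs a factor of order $k$, and we do not know whether a linear bound holds. We also leave open whether an equilibrium can be found efficiently when the families $\F_v$ are given by oracles, and whether the assumption of substitutes is needed for even $k$.

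\end{document}
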